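# The output function of a recurrent network as an oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pascal Koiran has shown that recurrent networks simulate Turing machines whenever their output function $\phi$ saturates at 0 and 1 and is $C^2$ with non-zero derivative on some interval. We determine what else they compute when $\phi$ is also Lipschitz. With weights built from values of $\phi$ and $\phi'$ at rational points, and one output unit per answer, they have exactly the power of Turing machines that query approximate values of $\phi$. The resulting classes of languages are precisely the principal Turing ideals and the countable Scott ideals. For some computable $C^\infty$ function $\phi$, these networks need exponential time infinitely often on a language which the machines decide in polynomial time. One additional real weight, chosen at random, almost surely makes the slowdown polynomial.

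## 1. Introduction

Siegelmann and Sontag determined the power of recurrent networks whose output function is $\sigma(x)=\min(1,\max(0,x))$. With rational weights these networks are equivalent to Turing machines [13], and with real weights they decide P/poly in polynomial time [12]. Koiran [9], and Kilian and Siegelmann [7], extended the simulation of Turing machines to large classes of output functions. These extensions are only lower bounds. A function $\phi$ in Koiran's class $\mathcal U$ can carry an infinite amount of information, and in this paper we ask how much of it a network can use.

This question does not seem to have been considered before. The hierarchies of [4, 5] concern the information in the weights of $\sigma$-networks, and the general upper bound of [12] assumes that the transition function can be approximated efficiently. We answer the question for every Lipschitz $\phi\in\mathcal U$, under the conventions of Section 2. With weights of the kind used in [9], the networks compute exactly what a Turing machine computes from approximate values of $\phi$.

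There are two obstacles. The first is that a network has no exact linear operation with which to prepare an argument for $\phi$, or to read off the result. Both are distorted by $\phi$ itself. We make the distortions reproducible, and then determine them by repeatedly taking midpoints.

The second obstacle is that a network is a continuous system, so a comparison of two close numbers may return neither 0 nor 1. Circuit designers know this as *metastability* [10]. Our networks therefore guess the results of their measurements and check the guesses, without letting any check influence the control. The search takes exponential time, and we deduce from Brouwer's theorem that exponential time is sometimes necessary with these weights. Almost any additional real weight removes the need for it.

The results are stated in Section 2. Sections 3 and 4 build the network, Section 5 uses it to measure $\phi$, and Section 6 deals with the slowdown.

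## 2. Networks and machines

**Definition 1** (Koiran [9]). The class $\mathcal U$ consists of the real functions $\phi$ which equal 0 on $(-\infty,0]$, equal 1 on $[1,\infty)$, and are $C^2$ with nowhere vanishing derivative on some open interval $I$.

A *smooth sigmoid* is a $C^\infty$ member of $\mathcal U$ with $\phi'>0$ on $(0,1)$.

A $\phi$-network with $N$ units evolves by

$$x_i(t+1)=\phi\Big(\sum_{j=1}^N w_{ij}x_j(t)+w'_iE_0(t)+w''_iE_1(t)-\theta_i\Big).$$

We call all these parameters weights. One unit starts at 1 and the others at 0. The input is a binary word $\omega=\omega_0\cdots\omega_{n-1}$. We set $E_a(t)=1$ if $t<n$ and $\omega_t=a$, and $E_a(t)=0$ otherwise. There are two output units $y_0,y_1$. The network computes a partial function $f:\{0,1\}^*\to\{0,1\}$ if, for every $\omega$ and $a$:

- if $f(\omega)=a$, then $y_a(t)=1$ for some $t$, and the first such $t$ is the running time;
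- otherwise, $y_a(t)=0$ for all $t$.

In [9] the input is unary, and the output is read at the unique time when a validation unit equals 1. Our convention allows an answer to be repeated, and it does not ask the observer to test real numbers for equality. All our results refer to this convention.

**Definition 2.** Let $K_\phi$ be the field generated by the numbers $\phi(q)$ for $q\in\mathbb Q$, and the numbers $\phi'(q)$ for those $q\in\mathbb Q$ near which $\phi$ is $C^2$. A $\phi$-network is *standard* if its weights lie in $K_\phi$.

We compare networks with oracle machines in the style of Ko and Friedman [8]. A *query* to a real function $F$ consists of a dyadic number $d$ and an integer $p$ written in unary. An answer is a multiple $r$ of $2^{-p-2}$. It is *admissible* if $|r-F(d)|\le 2^{-p}$.

A *$\phi$-machine* is a Turing machine which makes queries to $\phi$. It computes $f$ if every run on $\omega$ with admissible answers halts with output $f(\omega)$ when this is defined, and fails to halt otherwise. Time bounds apply to all such halting runs, and are assumed to satisfy $T(n)\ge n+2$. Polynomial time defines the class $\mathrm P^\phi$. With advice of polynomial length we get $\mathrm P^\phi/\mathrm{poly}$.

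**Theorem 1.** *Let $\phi\in\mathcal U$ be Lipschitz. Standard $\phi$-networks and $\phi$-machines compute the same partial functions. Time $T$ on a network becomes $T^{O(1)}$ on a machine, and time $T$ on a machine becomes $2^{T^{O(1)}}$ on a network.*

Let $\mathcal D(\phi)$ be the class of languages decided by standard $\phi$-networks. A *Turing ideal* is a non-empty class of languages closed under joins and Turing reductions. It is *principal* if it consists of the languages reducible to a single one. It is a *Scott ideal* if every infinite binary tree in it has an infinite path in it. Together with a theorem of Miller [11], Theorem 1 gives the following classification.

**Corollary 1.** *As $\phi$ ranges over the Lipschitz members of $\mathcal U$, the class $\mathcal D(\phi)$ ranges exactly over the principal Turing ideals and the countable Scott ideals. Each of them is obtained from a smooth sigmoid. If $\mathcal D(\phi)$ is a Scott ideal, then $\phi$ cannot be computed from any language in $\mathcal D(\phi)$.*

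For instance, there is a smooth sigmoid whose standard networks decide exactly the arithmetical languages. None of these networks can tabulate its own output function.

**Theorem 2.** *There are a computable smooth sigmoid $\phi$ and a language $L\in\mathrm P^\phi$ with the following property. Every standard $\phi$-network with $N$ units which decides $L$ takes more than $2^{n-1}/N$ steps on input $1^n$, for infinitely many $n$.*

**Theorem 3.** *Let $\phi\in\mathcal U$ be Lipschitz.*

1. *For almost every real $\rho$, every function computed in time $T$ by a $\phi$-machine is computed in time $T^{O(1)}$ by a $\phi$-network with weights in $K_\phi(\rho)$.*
2. *The languages decided in polynomial time by $\phi$-networks with arbitrary real weights are exactly those of $\mathrm P^\phi/\mathrm{poly}$.*

For $\phi=\sigma$, part 2 is the theorem of [12]. Koiran [9, Section 2] left open whether information can be read from the digits of a real weight for a general $\phi\in\mathcal U$. Part 2 shows that it can when $\phi$ is Lipschitz.

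## 3. The stacks and the probes

In Sections 3 and 4 we assume only that $\phi\in\mathcal U$ is bounded. We fix a field $K$ with $K_\phi\subseteq K\subseteq\mathbb R$, and a sufficiently small absolute constant $\varepsilon>0$. The constants in $O(\cdot)$ are absolute in these two sections.

### 3.1. Terms

A *term* is an expression $c_0+\sum_jc_j\phi(\ell_j)$, where the $\ell_j$ are affine functions of the variables and all coefficients lie in $K$. We shall work with real registers, each of which is replaced at every step by a term in the old values of the registers.

Two terms will be used throughout. Choose a rational $b\in I$ and put

$$\psi(z)=\frac{\phi(b+\eta z)-\phi(b)}{\eta\,\phi'(b)},\qquad \chi(z)=\frac1m\sum_{j=0}^{m-1}\phi(mz-j).$$

Then $\psi(0)=0$ and $\psi'(0)=1$. We take the rational $\eta>0$ so small that $\psi$ is $C^2$ with $|\psi''|\le\varepsilon$ on $[-4,4]$.

The function $\chi$ equals 0 for $z\le0$ and 1 for $z\ge1$. Replacing $\phi$ by $\sigma$ in its definition gives $\sigma(z)$, and changes at most one summand. We can therefore take $m$ so large that $|\chi-\sigma|\le\varepsilon$ everywhere.

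### 3.2. Storing and amplifying

The memory consists of finitely many numbers $D_i\in(-2,2)$. All except $D_0$ are initially 0.

- $D_0$ is always 1.
- $D_1$ and $D_2$ are *probes*. Their operations are $D\mapsto0$ and $D\mapsto D/2+a$, where $a\in\{-1,0,1\}$. Any dyadic number in $(-2,2)$ can be loaded in this way, digit by digit.
- The other $D_i$ are binary stacks, encoded as in [13]. Pushing $a$ is $D\mapsto(D+2a+1)/4$, and popping a top symbol $a$ is the inverse map. A stack may also be left alone. It has value 0 when empty, lies in $[\frac14,\frac12)$ when its top is 0, and lies in $[\frac34,1)$ when its top is 1.

In round $k\ge1$, one operation is applied to each number:

$$D_i(k)=\lambda_{ik}D_i(k-1)+\lambda'_{ik},\qquad \lambda_{0k}=1,\quad\lambda'_{0k}=0.$$

We represent $D_i$ by two registers $s_i,\hat s_i$, both initially equal to $D_i(0)$. Round $k$ begins with the *opening step*

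$$s_i,\ \hat s_i\ \leftarrow\ \psi\big((\lambda_{ik}s_i+\lambda'_{ik}s_0)/16\big).$$

A *short* round stops there. A *full* round continues with $k$ *amplifying steps*

$$s_i\leftarrow\psi(s_i),\qquad \hat s_i\leftarrow\psi(16\,\hat s_i).$$

Thus the memory moves ever closer to 0, where $\psi$ is nearly linear, and only a copy is brought back to full size.

**Lemma 1.** *Suppose that the first $n$ rounds are short and all later rounds are full. After $j$ amplifying steps of a full round $k$, where $0\le j\le k$,*

$$\hat s_i=16^{j-k}\big(D_i(k)+O(\varepsilon)\big).\tag{1}$$

*Moreover, there is a function $V$ on $[-2,2]$, depending only on $\psi$ and $n$, such that at the end of every full round $k$,*

$$\hat s_i=V(D_i(k))+O(2^{-k})\qquad(i=1,2).\tag{2}$$

*It satisfies $V(0)=0$, and all its difference quotients are $1+O(\varepsilon)$.*

**Proof.** Put $\psi_k(z)=16^k\psi(16^{-k}z)$. On $[-4,4]$, both $\psi_k(z)-z$ and $\psi_k'(z)-1$ are $O(\varepsilon16^{-k})$. Let $X_i(k)$ be the value of $16^ks_i$ at the end of round $k$, and let

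$$Y_i(k)=\lambda_{ik}X_i(k-1)+\lambda'_{ik}X_0(k-1).$$

Then $X_i(k)$ is obtained from $Y_i(k)$ by at most $k+1$ applications of $\psi_k$.

Assume inductively that $|Y_i(j)|\le3$ for all $i$ and all $j\le k$. For these $j$ we have $X_i(j)=Y_i(j)+O(\varepsilon j16^{-j})$. In particular $X_0(k)=1+O(\varepsilon)$. The errors $\Delta_i(j)=X_i(j)-X_0(j)D_i(j)$ satisfy

$$\Delta_i(0)=0,\qquad\Delta_i(j)=\lambda_{ij}\Delta_i(j-1)+O(\varepsilon j16^{-j}).$$

For a stack whose height after round $j$ is $h_j\le j$, the product $\lambda_{i,j+1}\cdots\lambda_{ik}$ equals $4^{h_j-h_k}\le4^j$. Hence $\Delta_i(k)=O(\varepsilon\sum_jj4^{-j})=O(\varepsilon)$. For a probe the product lies in $[0,2^{j-k}]$, so $\Delta_i(k)=O(\varepsilon2^{-k})$. It follows that $Y_i(k+1)=D_i(k+1)+O(\varepsilon)$, which continues the induction.

The sequence $X_0(k)$ depends only on $\psi$ and $n$. It has a limit $c=1+O(\varepsilon)$, and $X_0(k)-c=O(\varepsilon2^{-k})$. For the probes we obtain

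$$Y_i(k)=cD_i(k)+O(\varepsilon2^{-k}).\tag{3}$$

After $j$ amplifying steps, $\hat s_i=16^{j-k}(\psi_{k-j}\circ\cdots\circ\psi_k)(Y_i(k))$. This gives (1). The functions $P_k=\psi_0\circ\cdots\circ\psi_k$ fix 0 and have derivative $1+O(\varepsilon)$ on $[-3,3]$. Since $P_{k+1}=P_k\circ\psi_{k+1}$, they converge on $[-\frac52,\frac52]$ to a function $P$, with error $O(\varepsilon16^{-k})$. By (3), the function $V(d)=P(cd)$ has the required properties. □

The function $P$ is the classical Koenigs–Poincaré linearization of $z\mapsto\psi(16z)$.

## 4. Control and network structure

### 4.1. Control

For $i=0$ and for each stack we add two *flag* registers. An opening step sets them to 0. An amplifying step sets them to

$$\phi(256\,\hat s_i-2)\quad\text{and}\quad\phi(256\,\hat s_i-10).$$

By (1), the old value of $256\,\hat s_i$ is at most $1+O(\varepsilon)$ in every amplifying step but the last, where it is $16D_i(k)+O(\varepsilon)$. So all flags are exactly 0 until the last step of the round. At that step the flags of index 0 become 1. The flags of each stack take exact Boolean values, which tell whether it is non-empty and whether its top is 1.

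A finite control can therefore run the rounds. It pushes the $n$ input letters in $n$ short rounds, and then performs an idle full round. From then on it executes the instructions of a multi-stack machine, called the *driver*, one per round. An instruction may also prescribe assignments to further registers, which are made in the opening step.

The driver can simulate any Turing machine in linear time, and $k$ instructions take $O((n+k)^2)$ steps. In passing, this gives the polynomial slowdown for ordinary Turing machines asked for in [9], for bounded $\phi$ and our conventions.

### 4.2. Network structure

Formally, we have described a *register automaton*. It has finitely many states, and finitely many registers $z_j$ with initial values in $K$. Each state $q$ *reads* a set $J_q$ of registers. A *rule* is a triple $\tau=(q,a,e)$, where $a$ is an input symbol (0, 1 or blank) and $e\in\{0,1\}^{J_q}$. It specifies the next state, and a term for each register. A run is *clean* if a register has value 0 or 1 whenever it is read. Registers that are not being read may have other values.

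**Lemma 2.** *For every register automaton there is a $\phi$-network with weights in $K$ such that, along every clean run, each register at time $t$ is a fixed $K$-linear combination of the unit states at time $t$.*

**Proof.** Let $[q]$ and $[a]$ be the indicators of the current state and input symbol. The latter is one of $E_0$, $E_1$, $1-E_0-E_1$. For each rule put

$$m_\tau=C(1-[q])+(1-[a])+\sum_{j\in J_q}\big(e_j+(1-2e_j)z_j\big).$$

The registers are uniformly bounded, since $\phi$ is bounded. Hence, for a large integer $C$ and on a clean run, $m_\tau=0$ if $\tau$ applies and $m_\tau\ge1$ otherwise. Take $C$ also larger than all values of the affine functions occurring in the terms.

Give $\tau$ one unit computing $\phi(1-m_\tau)$. For each affine function $\ell$ in its terms, give it a unit computing $\phi(\ell-Cm_\tau)$. After a step, the units of the rule just applied hold 1 and the values $\phi(\ell)$, while the units of all other rules hold 0. The new state indicators and registers are thus fixed linear combinations of the units. The unit which starts at 1 gets no incoming weights, so it is 0 at all later times, and it supplies the initial values. Substituting these linear combinations into $m_\tau$ and $\ell$ defines the weights. □

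To produce the output we use two registers $o_0,o_1$, which are 0 unless stated otherwise, and add units $y_a(t+1)=\phi(o_a(t))$.

## 5. Measuring the output function

From now on $\phi$ is Lipschitz, and so is every term. Put $W=\psi\circ V$. We take $\varepsilon$ so small that the difference quotients of $V$ and $W$ lie in $[0.99,1.01]$. For a one-variable term $H$ with $|H|\le1.55$ on $V([-2,2])$, define

$$F_H=W^{-1}\circ H\circ V:\ [-2,2]\to[-1.6,1.6].$$

This is $H$ as it appears to the network. The functions $V$, $W$ and $F_H$ depend on the input length $n$, but not on the driver.

### 5.1. Comparisons

Fix a finite list of such terms.

**Lemma 3.** *The automaton can be given a register $u$, always in $[-\varepsilon,1+\varepsilon]$, with the following property. Given $H$ in the list, dyadic numbers $d,d'\in(-2,2)$ and a precision $p$, the driver can arrange that*

$$u=1\ \text{ if }F_H(d)-d'\ge2^{-p},\qquad u=0\ \text{ if }F_H(d)-d'\le-2^{-p}.$$

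*In these two cases $u$ keeps its value until the next comparison. The number of instructions is polynomial in $p$ and the lengths of $d,d'$, and only flags are read.*

**Proof.** Consider the term

$$g(v)=2\psi(v)-4\chi\Big(\frac{v-1}2\Big)+4\chi\Big(\frac{-v-1}2\Big).$$

It equals $2\psi(v)$ on $[-1,1]$. It is $2+O(\varepsilon)$ on $[1,3]$ and $-2+O(\varepsilon)$ on $[-3,-1]$. So $g$ maps $[-3,3]$ into itself, preserves signs, and satisfies $|g(v)|\ge\min(\frac32|v|,1)$. We add registers $u,v$, initially 0. At each step we set $u\leftarrow\chi(v)$ and, with the exception below, $v\leftarrow g(v)$.

The driver idles for $2p+C$ rounds, where $C$ is a large constant depending on the list. It then loads $d$ and $d'$ into the two probes, finishing both in the same round $k\ge2p+C$. In the opening step of round $k+1$ it sets

$$v\leftarrow\big(H(\hat s_1)-\psi(\hat s_2)\big)/4.$$

By (2), $4v=W(F_H(d))-W(d')+O(2^{-k})$, with a constant depending on $H$. Thus $|v|\le1$. If $|F_H(d)-d'|\ge2^{-p}$, then $v$ has the sign of $F_H(d)-d'$, and $|v|\ge2^{-p-3}\ge(2/3)^k$. After $k$ further steps $|v|\ge1$, and this persists until the next comparison. So $u$ has the stated value from the end of round $k+1$ on. □

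### 5.2. Calibration

Let $G_\pm(x)=(x\pm1)/2$, and let $B\ge2\sup|\phi|$ be an integer. We use the five terms

$$\psi\circ G_\pm,\qquad G_\pm\circ\psi,\qquad\phi/B.$$

They satisfy the bound $1.55$, because $|V|,|W|\le2.02$. The corresponding functions $F_H$ are

$$V^{-1}\circ G_\pm\circ V,\qquad W^{-1}\circ G_\pm\circ W,\qquad F_*=W^{-1}\circ(\phi/B)\circ V.\tag{4}$$

The first four determine $V$ and $W$. Recovering a scale from its midpoint operation is an old idea in the theory of means [1].

**Lemma 4.** *A query to $\phi$ can be answered admissibly in polynomial time from admissible answers to queries, all with $p\ge4$, to the five functions (4). The algorithm does not depend on $n$.*

**Proof.** Let $U$ be $V$ or $W$, and put $F_\pm=U^{-1}\circ G_\pm\circ U$. Given a dyadic $q\in[-1,1]$, choose signs $a_1,\dots,a_m$ such that $\sum_ja_j2^{-j}$ is within $2^{-m}$ of $q$. Since $U(0)=0$,

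$$U^{-1}\Big(\sum_{j=1}^ma_j2^{-j}\Big)=F_{a_1}\circ\cdots\circ F_{a_m}(0).$$

The maps $F_\pm$ are contractions of ratio less than $2/3$. So $m$ successive queries of precision $m\ge4$ give the right-hand side within $3\cdot2^{-m}$, and all the answers lie in $(-2,2)$. Hence $V^{-1}$ and $W^{-1}$ can be approximated on $[-1,1]$ in polynomial time.

Next, suppose that we can approximate a number $y$ with $|W(y)|\le\frac12$. We find $W(y)$ by bisection of $[-1,1]$. At a midpoint $q$, estimate $W^{-1}(q)-y$ within $\delta$. If the estimate exceeds $\delta$ in absolute value, its sign is correct and we continue. Otherwise $|q-W(y)|\le3\delta$ and we stop.

Finally, $\phi$ is known outside $[0,1]$, and for $q\in[0,1]$ we have $\phi(q)=B\,W(F_*(V^{-1}(q)))$. The Lipschitz constant of $F_*$ is bounded independently of $n$. It therefore suffices to carry out these approximations to $p+O(1)$ bits. □

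### 5.3. Proof of Theorem 1

Consider first a standard network. A $\phi$-machine obtains $m$ bits of any fixed element of $K_\phi$ in time polynomial in $m$. For $\phi'(q)$ it uses a difference quotient with step $2^{-m-O(1)}$. The transition map is Lipschitz in the state and in the weights, so, as in [12], $O(t)$ bits suffice to approximate $y_0(t)$ and $y_1(t)$ within $\frac14$. The machine does this for $t=0,1,\dots$, and outputs $a$ when its estimate of $y_a(t)$ exceeds $\frac12$.

Conversely, let a $\phi$-machine compute $f$. Lemma 4 turns it, with polynomial slowdown, into a machine $M$ which computes $f$ from queries to the functions (4).

For $t=1,2,\dots$, the driver goes through all lists of answers of total length at most $t$. For each list it makes a *trial*: it sets a register $A$ to 1, and simulates $t$ steps of $M$ on $\omega$ with these answers. It abandons the trial if the list runs out, if a query or an answer is ill-formed, or if an answer exceeds $1.7$ in absolute value.

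When the query $(d,p)$ to $F_H$ receives the answer $r$, the driver makes two comparisons of precision $p+2$:

- it compares $F_H(d)$ with $r-2^{-p-1}$, and then sets $A\leftarrow\chi(2A+2u-3)$;
- it compares $F_H(d)$ with $r+2^{-p-1}$, and then sets $A\leftarrow\chi(2A+2(1-u)-3)$.

At all other steps $A\leftarrow\chi(A)$. If $M$ halts with output $a$, the driver sets $o_a\leftarrow\chi(A)$ for one step. In any case it goes on to the next trial. The control never reads $u$ or $A$, so the run is clean and Lemma 2 applies with $K=K_\phi$.

For $z,z'\in[-\varepsilon,1+\varepsilon]$, the value $\chi(2z+2z'-3)$ is 1 if $z=z'=1$. It is 0 if one of $z,z'$ is 0, whatever the other may be. This is the logical masking used in metastability-containing circuits [6].

If some answer in a trial is not admissible, then by Lemma 3 one of its two comparisons makes $A$ exactly 0, and $A$ stays 0 for the rest of the trial. Hence $o_a\ne0$ only after a run of $M$ with admissible answers and output $a$. This implies $f(\omega)=a$.

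If $f(\omega)=a$, consider a run of $M$ in which every answer satisfies $|r-F_H(d)|\le2^{-p-2}$. It halts with output $a$, and it is eventually tried in full. Every comparison in that trial keeps $A=1$, so $y_a$ takes the value 1. If this run has length $t$, at most $2^{O(t)}$ trials precede it. This gives the time bound. □

### 5.4. Proof of Corollary 1

We first store a sequence of reals in a smooth sigmoid. Fix a smooth sigmoid $\phi_0$ with $\phi_0(x)=x$ on $[\frac18,\frac78]$, and a $C^\infty$ function $\beta$ supported in $[-1,1]$ with $0\le\beta\le\beta(0)=1$. Both are taken computable, with computable derivatives.

For a binary word $\nu$, let $j$ be the integer with binary expansion $1\nu$, and define the *cell*

$$C_\nu=\tfrac14+4^{-|\nu|-1}[j,j+1].$$

The cells have disjoint interiors and cover $(\frac14,\frac34]$. Let $c_\nu$ be the centre of $C_\nu$. For a family $\alpha$ of numbers $\alpha_\nu\in[-1,1]$, put

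$$\beta_\nu(x)=\kappa\,2^{-|\nu|^2}\beta\big(4^{|\nu|+2}(x-c_\nu)\big),\qquad\phi_\alpha=\phi_0+\sum_\nu\alpha_\nu\beta_\nu.$$

Here $\kappa$ is a power of $\frac12$ such that $|\beta_\nu'|\le\frac12$ for all $\nu$. Each $\beta_\nu$ is supported in the middle half of its cell, and its derivative of any fixed order tends uniformly to 0 as $|\nu|\to\infty$. So $\phi_\alpha$ is a smooth sigmoid. It is computable from $\alpha$, and conversely

$$\alpha_\nu=\kappa^{-1}2^{|\nu|^2}\big(\phi_\alpha(c_\nu)-c_\nu\big).\tag{5}$$

In the theory of continuous degrees [11], a point of a computable metric space is computable from another point if some algorithm turns every sequence of approximations of the second, with errors $2^{-k}$, into such a sequence for the first. A degree is *total* if it contains a language. We use two results of Miller [11]:

- every function in $C[0,1]$ has the same degree as some point of $[0,1]^{\mathbb N}$;
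- a class of languages is a countable Scott ideal if and only if it is the class of languages computable from some function in $C[0,1]$ of non-total degree.

For Lipschitz $\phi$, admissible answers yield uniform approximations by interpolation, and the converse is clear. By Theorem 1, $\mathcal D(\phi)$ is therefore the class of languages computable from $\phi|_{[0,1]}$. It is principal if this function has total degree, and a countable Scott ideal otherwise.

Since $\phi_\alpha$ has the degree of $\alpha$, every countable Scott ideal is of the form $\mathcal D(\phi_\alpha)$. So is every principal ideal: take for $\alpha$ a characteristic function.

Finally, if $\phi$ is computable from a language in $\mathcal D(\phi)$, then $\mathcal D(\phi)$ is principal. A Scott ideal is never principal, because every language computes an infinite binary tree in which it computes no infinite path. □

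For the functions $\phi_\alpha$ we may take $b=\frac{13}{16}$, and all the networks of Section 5.3 then have rational weights.

## 6. The slowdown

### 6.1. Standard weights

For $n\ge1$, *tree $n$* consists of the words $1^n0\nu$ with $|\nu|\le n$. It is a complete binary tree of depth $n$, and different trees are disjoint. Given $\alpha$, the edge from an inner node $\nu$ to $\nu1$ is *open* if $\alpha_\nu>-1$, and the edge to $\nu0$ is open if $\alpha_\nu<1$. A leaf is *reachable* if it is joined to the root by open edges.

A $\phi_\alpha$-machine finds a reachable leaf in time polynomial in $n$. At each node $\nu$ it estimates $\alpha_\nu$ within $\frac14$ by (5). It moves to $\nu1$ if the estimate is non-negative, and to $\nu0$ otherwise.

A network, on the other hand, can be kept away from every reachable leaf. The idea of diagonalizing by means of a fixed-point theorem is taken from Miller's construction of a non-total degree [11].

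**Lemma 5.** *Fix the weights of a network with $N$ units, an integer $T\le2^{n-1}/N$, and the values of $\alpha$ except at the inner nodes of tree $n$. These nodes can be given rational values in $[-1,1]$ such that, during the first $T$ steps on input $1^n$, no unit applies $\phi_\alpha$ to a point in the support of $\beta_\nu$ for a reachable leaf $\nu$. If the data are computable, such values can be found effectively.*

**Proof.** For each leaf $\nu$, let $\tau_\nu:\mathbb R\to[0,1]$ be the trapezoidal function equal to 1 on the middle half of $C_\nu$ and to 0 outside the interior of $C_\nu$. Let $\xi\in[-1,1]^{2^n-1}$ be the vector of values at the inner nodes.

In $T$ steps the network applies its output function to $NT$ arguments, each of which depends continuously on $\xi$. For a leaf $\nu$, let $\mu_\nu(\xi)$ be the sum of $\tau_\nu$ over these arguments. For an inner node put $\mu_\nu=\mu_{\nu0}+\mu_{\nu1}$. The value at the root is at most $NT\le2^{n-1}$.

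By Brouwer's theorem, there is a vector $\xi$ such that at every inner node

$$\xi_\nu=\max\Big(-1,\ \min\big(1,\ 2\mu_{\nu0}(\xi)-2\mu_{\nu1}(\xi)\big)\Big).$$

If the edge to $\nu1$ is open, this gives $\mu_{\nu1}<\mu_{\nu0}+\frac12$, and symmetrically for the edge to $\nu0$. So along every open edge from $\nu$ to $\nu a$,

$$\mu_{\nu a}-\tfrac12<\tfrac12\big(\mu_\nu-\tfrac12\big).$$

At a reachable leaf we get $\mu_\nu<\frac12+2^{-n}2^{n-1}=1$. A single argument in the support of $\beta_\nu$ would contribute 1, so there is none.

These strict inequalities, and the set of open edges, survive a small change in those coordinates of $\xi$ that lie in $(-1,1)$. Hence some rational vector has $\mu_\nu<1$ at all its reachable leaves. With computable data this property is semi-decidable, so such a vector can be found by search. □

**Proof of Theorem 2.** We build $\phi=\phi_\alpha$ in stages, as in the oracle constructions of [3], starting from $\alpha=0$.

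A *description* is a network whose weights are written as quotients of integer polynomials in finitely many symbols $\phi(q)$, $\phi'(q)$ with $q\in\mathbb Q$. Let $R_1,R_2,\dots$ be an effective list in which every description occurs infinitely often. Stage $e$ modifies at most one tree, and fixes a rational tolerance $\delta_e>0$.

At stage $e$, choose $n$ larger than at all earlier stages, and so large that:

- the cells of tree $n$ contain none of the points $q$ named in $R_1,\dots,R_e$;
- all functions $\beta_\nu$ of tree $n$ are smaller than the earlier tolerances.

This is possible because these cells lie in $(\frac14,\frac14+2^{-n}]$. The first condition ensures that the numbers named in a description never change from its first occurrence on. The supports of the $\beta_\nu$ are disjoint, so the second ensures that all stages after $e$ together change the output function by at most $\delta_e$.

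Compute the denominators in $R_e$ within $2^{-e}$. If this does not show that they are all non-zero, set $\delta_e=1$ and end the stage. Otherwise $R_e$ gives a network with computable weights and, say, $N$ units. Apply Lemma 5 with $T=\lfloor2^{n-1}/N\rfloor$, and let $Y=\max_{t\le T}y_1(t)$ on input $1^n$.

We can effectively verify at least one of $Y>\frac13$ and $Y<\frac23$. Give all reachable leaves of tree $n$ the value 0 if we verify the first, and the value 1 otherwise. By Lemma 5, this does not affect the first $T$ steps. Finally, using a Lipschitz constant, choose $\delta_e$ such that a uniform change of at most $\delta_e$ in the output function changes $Y$ by less than $\frac14$.

The construction is effective, so $\phi$ is a computable smooth sigmoid. In every tree the reachable leaves have a common value, 0 or 1. Let $L$ be the set of words $1^n$ for which this value in tree $n$ is 1. A $\phi$-machine decides $L$ in polynomial time by finding a reachable leaf and estimating its value.

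Now let a standard $\phi$-network decide $L$. It has a description with non-zero denominators, and this description is acted upon at infinitely many stages. At such a stage the leaves cannot have received the value 0, since then $1^n\notin L$ and yet $y_1$ would take a positive value. So they received the value 1. Then $1^n\in L$, and $y_1(t)<\frac23+\frac14<1$ for all $t\le T$. The running time on $1^n$ is therefore at least $T+1>2^{n-1}/N$. □

### 6.2. Real weights

A real weight can shift every comparison away from its threshold. As in Adleman's argument [2], one random choice serves for all inputs.

**Proof of Theorem 3.** Let $|\rho|<\frac1{20}$, and add the constant term $\rho$ to the list. Its function $F_H$ is the constant $\zeta=W^{-1}(\rho)$, which depends on $n$. We claim that for almost every such $\rho$ there is a rational $\gamma\in(0,\frac1{10})$ such that

$$|F(d)+\zeta-d'|\ge\gamma\,8^{-m}\tag{6}$$

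whenever $m\ge n$, the numbers $d,d'\in(-2,2)$ are multiples of $2^{-m}$, and $F$ is either 0 or one of the functions (4).

For given $m$ there are $O((m+1)4^m)$ choices of $n,F,d,d'$. Neither $F$ nor $W$ depends on $\rho$, and $W$ is $1.01$-Lipschitz. So for each choice the left-hand side is below $8^{-m}$ only on a set of $\rho$ of measure $O(8^{-m})$. By the Borel–Cantelli lemma, almost every $\rho$ lies in finitely many of these sets. Outside a countable set of $\rho$, no left-hand side vanishes. The claim follows.

By (6) with $F=0$, comparing $\zeta$ with a multiple of $2^{-m}$ at precision $3m+O(1)$ gives a Boolean value of $u$. The control may read $u$ once the comparison is complete, and the run remains clean. The driver can thus approximate $\zeta$ by bisection, in time polynomial in $n$ and the number of bits.

To approximate $F(d)$, the driver takes $m\ge n$ with $d\in2^{-m}\mathbb Z$, and computes a dyadic $\tilde\zeta$ within $\gamma8^{-m}/2$ of $\zeta$. By (6), comparing $F(d)$ with $d'-\tilde\zeta$ at precision $3m+O(1)$ again gives a Boolean value, which indicates the sign of $F(d)+\zeta-d'$. Since $|F(d)+\zeta|<\frac74$, bisection of $[-2,2]$ tests only points with $|d'|\le\frac74$, so $d'-\tilde\zeta$ fits in a probe. The bisection yields $F(d)+\zeta$, and hence $F(d)$, within $2^{1-m}$.

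The driver can therefore produce admissible answers for the functions (4) in polynomial time, and run the machine $M$ of Section 5.3 directly. Lemma 2 gives a network with weights in $K_\phi(\rho)$. This field is unchanged when a rational is added to $\rho$, so part 1 holds for almost every real $\rho$.

For part 2, a network with real weights is simulated as in Section 5.3, with approximations of its weights as advice.

Conversely, let $L\in\mathrm P^\phi/\mathrm{poly}$. Pad the advice strings to length exactly $n^c+c$, and concatenate them into a sequence $a_1a_2\cdots$. Put $\rho'=\sum_ja_j4^{-j}\in[0,\frac13]$. Add the constant term $\rho'$ to the list, and choose $\rho$ so that (6) also holds for the constant function $F=W^{-1}(\rho')$. The driver can then approximate this constant, and hence $\rho'$ itself by the proof of Lemma 4. An approximation of $\rho'$ within $4^{-m-1}$ determines $a_1,\dots,a_m$, one bit after another. So the driver recovers its advice in polynomial time, and proceeds as in part 1. □

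## 7. Final remarks

Corollary 1 needs some regularity assumption, as the following example shows.

**Proposition 1.** *Every countable Turing ideal equals $\mathcal D(\phi)$ for some bounded, discontinuous $\phi\in\mathcal U$.*

**Proof.** List the ideal as $L_1,L_2,\dots$, and let $p_1,p_2,\dots$ be the primes from 5 on. Define $z_k(\omega)$ by starting from $1/p_k$ and applying $z\mapsto(z+a+1)/p_k$ for each letter $a$ of $\omega$. These numbers are distinct and lie in $(0,\frac12)$, and the denominator of $z_k(\omega)$ is a power of $p_k$. Let $\phi=\sigma$, except that $\phi(z_k(\omega))$ is 1 if $\omega\in L_k$ and 0 otherwise. Then $\phi\in\mathcal U$ and $K_\phi=\mathbb Q$.

A register automaton computes $z_k(\omega)$ exactly, using the identity $z=\phi(z+\frac12)-\frac12$ on $(0,\frac12)$. It then sets $o_1\leftarrow\phi(z)$ and $o_0\leftarrow1-\phi(z)$. So $L_k\in\mathcal D(\phi)$.

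Conversely, a network whose weights have common denominator $Q$ applies $\phi$ only to elements of $\mathbb Z[1/Q]$. It can be simulated exactly from the finitely many $L_k$ for which $p_k$ divides $Q$. □

Two questions remain open. Which classes $\mathcal D(\phi)$ occur for continuous functions of $\mathcal U$ that are not Lipschitz? And does Theorem 1 hold with rational weights for every Lipschitz $\phi\in\mathcal U$? Our networks use only the two further numbers $\phi(b)$ and $\phi'(b)$, but they need them exactly.
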